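# On Stability of Sigma-Point Filters for Stiff Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which sigma-point Kalman–Bucy filters tolerate arbitrarily stiff dynamics. We consider models with a contractive drift and full, isotropic observations, and filters built from an integration rule of degree two and the symmetric matrix square root. In dimension two or higher, the mean square error and the expected covariance are time-uniformly bounded for every such model if and only if no weight is negative. For non-negative weights we give explicit bounds that involve no Lipschitz constant. For each rule with a negative weight we construct a noise covariance and a smooth contractive drift, not globally Lipschitz, on which the correctly tuned filter diverges in time average from every initialization. For the unscented filter with a negative central weight, again in dimension at least two, the worst-case error over drifts and noise covariances grows linearly with the stiffness, and we find the exact asymptotic constant.

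## 1. Introduction

Sigma-point filters, such as the unscented Kalman filter (UKF) and the cubature and Gauss–Hermite filters, propagate a mean and a covariance by evaluating the drift $f$ of a stochastic system at finitely many weighted points. Karvonen, Bonnabel, Moulines, and Särkkä [10] obtained time-uniform error bounds for such filters when the weights are non-negative.

These bounds have a curious feature. Besides the logarithmic Lipschitz constant $M(f)$, which measures the weakest contraction of the drift, they contain the constant $N(f)$, which measures the strongest. Making a stable model contract faster in some region therefore makes the bound worse. The bound for the extended Kalman filter (EKF) has no such term, and in [10, Section 6.1] the difference is attributed to the method of proof.

We ask whether *too much contraction can really harm a sigma-point filter*. For contractive and fully observed models in dimension at least two, the answer is decided by the signs of the weights. If they are non-negative, $N(f)$ can be removed from the bounds. If one is negative, however slightly, there is a model on which the filter is unstable, although merely ignoring the measurements would give a bounded error.

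### 1.1. Previous Work and Technical Aspects

The closest results are those of Del Moral, Kurtzmann, and Tugaut [5] on the EKF for contractive and fully observed models, and their extension in [10]. Recent analyses of Gaussian filters [7, 11] concern the accuracy of individual moment-matching steps. Rigorous divergence examples are known for discrete-time ensemble filters [12]. Two further lines of work bear on our question.

**Stiffness.** Kulikov and Kulikova [13, 14] observed that cubature and unscented filters can be less accurate than the EKF on stiff continuous-discrete models, and studied the stability of their moment equations. Lambert et al. [15] showed that, for gradient drifts, exact Gaussian integration, and no measurements, the moment equations form a Wasserstein gradient flow. Its convergence requires no upper bound on the Hessian. Our Lyapunov function is also a squared Wasserstein distance, and Theorem 3.1 is a counterpart of their result for filters.

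**Negative weights.** It is well known that negative weights amplify rounding errors and can produce indefinite covariances in discrete time [1, 9, 17]. Neither effect is present here, as the arithmetic is exact and the covariance stays positive-definite. Our characterization is modelled on the theory of Runge–Kutta methods, in which non-negativity of the weights is part of the criterion for stability on all contractive equations [3, 4, 6]. We are not aware of an earlier result of this kind for filters.

### 1.2. Contributions

Unless stated otherwise, the models below are contractive and fully observed.

1. For non-negative weights, Theorem 3.1 gives a mean square bound and a concentration inequality that depend on the drift only through $M(f)$. It also removes $N(f)$ from the general mean square bound of [10] for these filters, under the hypotheses used there.
2. In dimension $d\ge2$, Theorem 3.2 shows that every rule with a negative weight yields an unstable filter for some smooth model.
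3. For a negative central weight, Theorem 4.1 gives a bound linear in the stiffness. For the UKF with $d\ge2$, Theorem 4.2 and Corollary 4.3 show that its leading constant is exact in the worst case.

The proofs are collected in the appendices.

## 2. Non-Linear Systems and Sigma-Point Filters

### 2.1. Logarithmic Lipschitz Constants

For a continuously differentiable $g\colon\mathbb R^d\to\mathbb R^d$, let $N(g)$ and $M(g)$ be the infimum and supremum of $\langle y,J_g(x)y\rangle$ over all $x$ and all unit vectors $y$. Then

$$N(g)\|x-x'\|^2\le\langle x-x',g(x)-g(x')\rangle\le M(g)\|x-x'\|^2 .$$

We call $g$ *contractive* if $M(g)<0$, and we call $M(g)-N(g)\in[0,\infty]$ its *stiffness*. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

### 2.2. System Description

The model is

$$dX_t=f(X_t)\,dt+Q^{1/2}dW_t,\qquad dY_t=HX_t\,dt+R^{1/2}dV_t .$$

The Brownian motions $W,V$ and the initial state $X_0\sim\mathcal N(\mu_0,\Sigma_0)$ are independent, and $Q$ and $R$ are positive-definite. The drift is continuously differentiable with $M(f)<\infty$, so $X_t\in\mathbb R^d$ exists for all time. Put $S=H^{\mathsf T}R^{-1}H$. As in [10], the model is *fully observed* if $S=sI$ for some $s>0$.

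### 2.3. Sigma-Point Kalman–Bucy Filters

A *rule* consists of finitely many distinct points $\xi_i\in\mathbb R^d$ and real weights $w_i$ such that

$$\sum_iw_i=1,\qquad\sum_iw_i\xi_i=0,\qquad\sum_iw_i\xi_i\xi_i^{\mathsf T}=I. \tag{2.1}$$

With $\sqrt P$ the symmetric positive square root, set

$$\mathcal L_{x,P}(g)=\sum_iw_i\,g(x+\sqrt P\xi_i),\qquad\mathcal R_{x,P}(g)=\sum_iw_i\,g(x+\sqrt P\xi_i)\,\xi_i^{\mathsf T}\sqrt P .$$

The associated filter [10, 16] is

$$\begin{aligned}d\widehat X_t&=\mathcal L_{\widehat X_t,P_t}(f)\,dt+P_tH^{\mathsf T}R^{-1}(dY_t-H\widehat X_t\,dt),\\ \partial_tP_t&=\mathcal R_{\widehat X_t,P_t}(f)+\mathcal R_{\widehat X_t,P_t}(f)^{\mathsf T}+Q_{\rm tu}-P_tSP_t .\end{aligned}\tag{2.2}$$

The initial values are deterministic, and $P_0$ and the tuning matrix $Q_{\rm tu}$ are positive-definite. Write $E_t=X_t-\widehat X_t$. For a fully observed model,

$$d\widehat X_t=\big[\mathcal L_{\widehat X_t,P_t}(f)+sP_tE_t\big]dt+\sqrt s\,P_t\,dB_t,$$

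where $B=s^{-1/2}H^{\mathsf T}R^{-1/2}V$ is a standard Brownian motion independent of $X$.

The coefficients of (2.2) are locally Lipschitz on $\{P>0\}$. While $(\widehat X_t,P_t)$ stays in a bounded set, every unit eigenvector $y$ of $P_t$ with eigenvalue $p$ satisfies

$$\langle y,(\partial_tP_t)y\rangle\ge\lambda_{\min}(Q_{\rm tu})-C\sqrt p, \tag{2.3}$$

with $C$ depending on that set. Thus $P_t$ cannot become singular, and the filter exists until the time $\zeta\le\infty$ at which it leaves every bounded set. Define

$$U_t=\|E_t\|^2+\operatorname{tr}(P_t),$$

with $U_t=\|E_t\|=\infty$ for $t\ge\zeta$. We call the filter *stable* if $\sup_{t\ge0}\mathbb E(U_t)<\infty$.

## 3. Stability of Sigma-Point Filters

The first theorem bounds the error and the covariance together, so that the terms responsible for $N(f)$ cancel. It is proved in Appendix B.

**Theorem 3.1.** *Suppose that the weights are non-negative, and put $q=\operatorname{tr}(Q)+\operatorname{tr}(Q_{\rm tu})$.*

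*(a) If the model is fully observed and $M(f)\le-\ell<0$, then $\zeta=\infty$ almost surely and we have the **mean square bound***

$$\mathbb E(U_t)\le \mathrm e^{-2\ell t}\,\mathbb E(U_0)+(1-\mathrm e^{-2\ell t})\frac q{2\ell}. \tag{3.1}$$

*With $\theta^{-1}=\max\{2\|Q\|/\ell,\ \operatorname{tr}(P_0),\ \operatorname{tr}(Q_{\rm tu})/(2\ell)\}$, we also have, for every $\delta>0$, the **concentration inequality***

$$\limsup_{t\to\infty}\mathbb P\big(U_t\ge q/\ell+\delta/\theta\big)\le \mathrm e^{-\delta}. \tag{3.2}$$

*(b) Let $S$ be arbitrary. Suppose that, almost surely, $\operatorname{tr}(P_t)\le\lambda_P$ for $t<\zeta$ and $M(f-P_tS)\le-\lambda<0$ for $T\le t<\zeta$. Then $\zeta=\infty$ almost surely, $\mathbb E(U_T)<\infty$, and for $t\ge T$,*

$$\mathbb E(U_t)\le \mathrm e^{-2\lambda(t-T)}\,\mathbb E(U_T)+\frac{q+2\operatorname{tr}(S)\lambda_P^2}{2\lambda}.$$

The converse is the main result of the article. It is proved in Appendix C.

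**Theorem 3.2.** *Let $d\ge2$ and $\ell>0$, and suppose that the rule has a negative weight. There are a positive-definite $Q$ and a $C^\infty$ drift with $M(f)\le-\ell$ for which the following holds. For $S=sI$ with any $s>0$, and for any $\mu_0$, $\Sigma_0$, $\widehat X_0$, and $P_0$, the filter with $Q_{\rm tu}=Q$ satisfies*

$$\lim_{T\to\infty}\frac1T\int_0^T\mathbb P(U_t\le r)\,dt=0\qquad\text{for every }r>0. \tag{3.3}$$

*If the only negative weight is at the origin, then (3.3) holds with $\|E_t\|^2$ in place of $U_t$.*

Since (3.3) rules out a uniform bound on $\mathbb E(U_t)$, the two theorems give a characterization.

**Corollary 3.3.** *Let $d\ge2$. The filter (2.2) with $Q_{\rm tu}=Q$ is stable for every contractive and fully observed model if and only if its weights are non-negative.*

We comment on the constants and the construction.

**Size of the bound.** The bound (3.1) depends neither on the rule nor on $s$. It becomes an equality for $f(x)=-\ell x$ as $s\to0$. For the example of [10, Section 6.1], with the constants reported there, it lowers the limiting bound for the UKF from about $25.5$ to about $5.04$. Unlike [10, Theorem 3.1], which allows user-specified $P_t$, our theorem needs the same rule in both equations of (2.2). For Lipschitz $f$, the proof also covers the Gaussian assumed density filter, with integrals replacing sums.

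**Mechanism of divergence.** A stiff contractive drift can push inwards more strongly inside a narrow channel than around it. If a negatively weighted sigma-point lies in the channel, the filter registers this as an outward push. The same stiffness makes $P_t$ so small that the measurements take a very long time to dislodge the estimate. Our drift contains a sequence of increasingly deep traps of this kind.

**Regularity.** The drift in Theorem 3.2 cannot be globally Lipschitz. If it were, the term $-sP_t^2$ would keep $P_t$ bounded. Then $\mathcal L_{\widehat X_t,P_t}(f)-f(\widehat X_t)$ would be bounded and the filter stable. For Lipschitz drifts the question is therefore how fast the error grows with the stiffness.

## 4. The Unscented Kalman–Bucy Filter

Throughout this section the model is fully observed, with $s$ fixed. For $\ell,L>0$, let $\mathcal F(\ell,L)$ be the class of drifts satisfying

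$$-\ell-L\le N(f)\le M(f)\le-\ell .$$

The *unscented rule* gives weight $w_0<1$ to the origin and weight $(1-w_0)/(2d)$ to each of the points $\pm\sqrt{d/(1-w_0)}\,e_i$. The classical choice [9] is $w_0=1-d/3$. The scaled transform [8], with the common parameters $\alpha=10^{-3}$ and $\kappa=0$, has $w_0=1-10^6$. A separate covariance weight at the origin has no effect on (2.2).

The next two theorems are proved in Appendix D.

**Theorem 4.1.** *Consider any rule whose only negative weight is $w_0=-\gamma<0$, at the origin. Let $f\in\mathcal F(\ell,L)$ and*

$$K=1+\frac{2\gamma^2}{1+\gamma}\,\frac L\ell .$$

*Then $\zeta=\infty$ almost surely and*

$$\mathbb E\|E_t\|^2\le \mathrm e^{-\ell t}\big(\mathbb E\|E_0\|^2+K\operatorname{tr}P_0\big)+(1-\mathrm e^{-\ell t})\,\frac{\operatorname{tr}Q+K\operatorname{tr}Q_{\rm tu}}{\ell}. \tag{4.1}$$

*For the unscented rule with $d=1$ and $\gamma\le1$, the conclusion holds with $K=2$ whenever $M(f)\le-\ell$.*

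The last statement shows that Corollary 3.3 is false in dimension one.

**Theorem 4.2.** *Consider the unscented rule with $d\ge2$ and $w_0=-\gamma<0$. Let $v=d^{-1/2}(1,\dots,1)^{\mathsf T}$ and*

$$Q=Q_{\rm tu}=q_1vv^{\mathsf T}+q_2(I-vv^{\mathsf T}),\qquad0<q_1<4\gamma^2(d-1)q_2 .$$

*Fix a constant*

$$0<c<c_Q:=\frac{\big(2\gamma\sqrt{(d-1)q_2}-\sqrt{q_1}\big)^2}{2(1+\gamma)} .$$

*There is $t_0$ such that, for every sufficiently large $L$, one can find a smooth Lipschitz $f\in\mathcal F(\ell,L)$ and an initial law with $\operatorname{tr}\Sigma_0=O(1/L)$ for which the filter started from $(\mu_0,\Sigma_0)$ satisfies*

$$\mathbb E\|E_t\|^2\ge cL/\ell^2\qquad\text{for all }t_0\le t\le \mathrm e^L .$$

Let $\mathcal W(L)$ be the supremum of $\mathbb E\|E_t\|^2/\operatorname{tr}(Q)$ over all $t\ge0$, all $Q$, all $f\in\mathcal F(\ell,L)$, and all initial laws with $\Sigma_0>0$ and $\operatorname{tr}\Sigma_0\le\operatorname{tr}(Q)/(2\ell)$. In this supremum the filter uses the correct values $Q_{\rm tu}=Q$, $\widehat X_0=\mu_0$, and $P_0=\Sigma_0$.

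**Corollary 4.3.** *For the unscented rule in dimension $d\ge2$,*

$$\mathcal W(L)\le\frac1\ell\quad\text{if }w_0\ge0,\qquad\qquad\lim_{L\to\infty}\frac{\ell^2\,\mathcal W(L)}{L}=\frac{2w_0^2}{1-w_0}\quad\text{if }w_0<0 .$$

*Proof.* The first claim follows from (3.1). For the second, (4.1) gives $\mathcal W(L)\le(1+K)/\ell$. Theorem 4.2 gives the matching lower bound because $c_Q/\operatorname{tr}(Q)\to2\gamma^2/(1+\gamma)$ as $q_1\to0$. ∎

**Isotropic noise.** Theorem 4.2 applies to $Q=I$ as soon as $2\gamma\sqrt{d-1}>1$. For $w_0=1-d/3$ this holds for every $d\ge4$. Hence, even for $Q=I$, the classical UKF admits an error bound independent of the stiffness exactly when $d\le3$.

**Onset of the error.** In Theorem 4.2 the state starts at a distance of order $\sqrt L$ from equilibrium, and the filter initially knows it almost exactly. Within a time independent of $L$, the mean square error reaches order $L$. Meanwhile, with probability tending to one, the filter keeps reporting a covariance of order $1/L$.

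## 5. Conclusions and Discussion

For contractive and fully observed models in dimension at least two, non-negativity of the weights is exactly the condition under which a sigma-point filter is stable at every level of stiffness. The linear dependence on $N(f)$ in [10] is unnecessary for the filters (2.2) with non-negative weights. It is, however, the true worst-case order for unscented filters with a negative central weight.

The covariance $Q$ in Theorem 3.2 is adapted to the rule, and we do not know whether small negative weights are harmless when $Q=I$. We have not treated discrete time. Our lower bounds are proved for the symmetric square root only.

## Appendix A. Two Standard Estimates

Let $\mathcal M$ be a continuous martingale in $\mathbb R^d$, started at zero, whose coordinates have quadratic variation at most $\sigma^2$. The exponential martingale inequality gives

$$\mathbb P\big(\sup_t\|\mathcal M_t\|\ge r\big)\le2d\,\mathrm e^{-r^2/(2d\sigma^2)} . \tag{A.1}$$

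Suppose next that $f(0)=0$ and $M(f)\le-\ell$, and put $\theta_0=\ell/(2\|Q\|)$. By Itô's formula, the drift of $\mathrm e^{\theta_0\|X_t\|^2}$ is at most $\theta_0\mathrm e^{\theta_0\|X_t\|^2}(\operatorname{tr}Q-\ell\|X_t\|^2)$. This is bounded above by a constant $C$ depending only on $\ell$ and $Q$. Optional stopping yields

$$\mathbb P\big(\sup_{t\le T}\|X_t\|\ge r\big)\le\big(\mathbb E\,\mathrm e^{\theta_0\|X_0\|^2}+CT\big)\mathrm e^{-\theta_0r^2}. \tag{A.2}$$

Itô's formula for $\|X_t\|^2$ also gives

$$\mathbb E\|X_t\|^2\le \mathrm e^{-2\ell t}\,\mathbb E\|X_0\|^2+\operatorname{tr}(Q)/(2\ell). \tag{A.3}$$

## Appendix B. Proof of Theorem 3.1

Put $x_i=\hat x+\sqrt P\xi_i$. By (2.1) and non-negativity of the weights,

$$\begin{aligned}\langle x-\hat x,g(x)-\mathcal L_{\hat x,P}(g)\rangle+\operatorname{tr}\mathcal R_{\hat x,P}(g)&=\sum_iw_i\langle x-x_i,g(x)-g(x_i)\rangle\\&\le M(g)\big(\|x-\hat x\|^2+\operatorname{tr}P\big).\end{aligned}\tag{B.1}$$

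This decomposition is used in [10, Appendix A], where the trace term is then estimated by means of $N(g)$. We keep that term, since it also appears in the Riccati equation.

Omitting subscripts, the drift of $\|E\|^2$ is

$$2\langle E,f(X)-\mathcal L(f)\rangle-2\langle E,PSE\rangle+\operatorname{tr}Q+\operatorname{tr}(PSP). \tag{B.2}$$

The drift of $U$ is therefore

$$2\big[\langle E,f(X)-\mathcal L(f)\rangle+\operatorname{tr}\mathcal R(f)\big]-2\langle E,PSE\rangle+q. \tag{B.3}$$

*Part (a).* By (B.1), the drift (B.3) is at most $-2\ell U-2s\langle E,PE\rangle+q$. Stop $\mathrm e^{2\ell t}U_t$ when $U$ reaches a given level, take expectations, and let the level tend to infinity. This shows that $\zeta=\infty$, and Fatou's lemma gives (3.1).

Next,

$$\operatorname{tr}\mathcal R_{\hat x,P}(f)=\sum_iw_i\langle x_i-\hat x,f(x_i)-f(\hat x)\rangle\le-\ell\operatorname{tr}P,$$

and hence

$$\operatorname{tr}P_t\le\max\{\operatorname{tr}P_0,\ \operatorname{tr}(Q_{\rm tu})/(2\ell)\}. \tag{B.4}$$

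This argument does not use the sign of a weight at the origin.

The quadratic variation of $U$ has rate $4\langle E,QE\rangle+4s\|PE\|^2$. Since $2\theta\|Q\|\le\ell$ and $\theta\|P\|\le1$, the drift of $\mathrm e^{\theta U}$ is at most

$$\theta \mathrm e^{\theta U}(q-\ell U)\le\ell\big(\mathrm e^{\theta q/\ell}-\mathrm e^{\theta U}\big),$$

where the last step uses convexity of the exponential. Localizing as before gives $\mathbb E(\mathrm e^{\theta U_t}\mid X_0)\le \mathrm e^{\theta U_0-\ell t}+\mathrm e^{\theta q/\ell}$. Markov's inequality and dominated convergence for the conditional probabilities yield (3.2).

*Part (b).* For $g(x)=f(x)-PSx$ we have $\mathcal R(g)=\mathcal R(f)-PSP$. Applying (B.1) to $g$ bounds (B.3) by

$$2M(f-PS)\,U+q+2\operatorname{tr}(S)\lambda_P^2 .$$

Before time $T$ we have $M(f-PS)\le M(f)+\lambda_P\|S\|$, and afterwards $M(f-PS)\le-\lambda$. The same localization proves the claim. ∎

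## Appendix C. Proof of Theorem 3.2

We first construct one trap and prove that it attracts the moment equations. We then show that a copy with stiffness of order $L$ is entered with probability at least $\exp(-CL^{3/2})$ and holds the filter for a time $\exp(L^{7/4})$. Finally, we superpose infinitely many copies.

### C.1. Construction of a Trap

Since some weight is negative, the vectors $(b_i)$ with positive entries and

$$a:=-\sum_iw_ib_i>0$$

form a non-empty open set. The linear map $(b_i)\mapsto\sum_iw_ib_i\xi_i$ is onto $\mathbb R^d$ by (2.1), and hence open. As $d\ge2$, we can choose $(b_i)$ in this set so that

$$\sum_iw_ib_i\xi_i=cv,\qquad c>0,\quad\|v\|=1,$$

with $v$ not parallel to any difference $\xi_i-\xi_k$, $i\ne k$.

Write $z^\parallel=\langle v,z\rangle$ and $z^\perp=z-z^\parallel v$. The points $\xi_i^\perp$ are distinct. Let $\Xi=1+\max_i\|\xi_i\|$, and choose $\kappa\in(0,1]$ so that the closed balls of radius $2\Xi\kappa$ around these points are disjoint. Take a smooth, compactly supported $h\ge0$ on the hyperplane orthogonal to $v$, equal to $b_i$ on the $i$th ball.

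Multiplying $(b_i)$ and $h$ by a small positive number rescales $a$ and $c$ but changes neither $v$ nor $\kappa$. We may therefore assume

$$\|\nabla h\|\le1,\qquad\omega:=\Xi\,(\sup h)\sum_i|w_i|\le\kappa^2/4 .$$

In particular $a\le\omega$. Define

$$\sigma=\frac a{4\Xi},\qquad z_*=av,\qquad\Pi_*=\sigma^2vv^{\mathsf T}+I-vv^{\mathsf T},\qquad Q=2\Pi_*+2c\sigma vv^{\mathsf T}.$$

The points $p_i=z_*+\sqrt{\Pi_*}\xi_i$ satisfy $p_i^\parallel\ge3a/4$ and $p_i^\perp=\xi_i^\perp$. Set

$$g_0(z)=-z-h(z^\perp)v,\qquad\Omega=\{z:\ z^\parallel\ge a/2,\ \|z^\perp\|\le\Xi+z^\parallel\}.$$

**Lemma C.1.** *There are a smooth Lipschitz map $g$ and $\vartheta\in(0,1)$ such that $M(g)\le0$, $g=g_0$ on $\Omega$, and $g(z)=0$ whenever $\|z+rv\|\le\vartheta r$ for some $r\ge1/\vartheta$.*

*Proof.* Let $\chi$ be smooth and non-decreasing, zero on $(-\infty,a/4]$, and one on $[a/2,\infty)$. For large $\beta$, both $\Omega$ and the support of $\chi(z^\parallel)h(z^\perp)$ lie at a positive distance from the complement of the convex cone $\mathcal C=\{\|z^\perp\|\le\beta z^\parallel\}$. Let $\varphi$ be a radial mollifier whose radius is less than both this distance and one. With $\pi$ the Euclidean projection onto $\mathcal C$, put

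$$g(z)=-(\varphi*\pi)(z)-\chi(z^\parallel)h(z^\perp)v .$$

The map $\pi$ is monotone, Lipschitz, and equal to the identity on $\mathcal C$. Hence $g=g_0$ on $\Omega$, and the quadratic form of $J_g$ is non-positive outside the support of $\chi h$. On that support,

$$J_g=-I-\chi'h\,vv^{\mathsf T}-\chi\,v\nabla h^{\mathsf T},$$

whose quadratic form is non-positive as well. Finally, $\pi$ and $\chi$ vanish on the polar cone of $\mathcal C$, which contains a ball of some radius $2\vartheta$ around $-v$. ∎

### C.2. Attraction to the Trap

Put $\varepsilon=(a/(8\Xi))^2$, so that $\varepsilon<\kappa^2$ and $\omega+\varepsilon\le\kappa$.

**Lemma C.2.** *Let $C_1\ge4$, $m=4\Xi C_1$, and $\tau_0\le0$. On an interval starting at $\tau_0$, let $z_\tau$ and $\Pi_\tau>0$ satisfy*

$$\begin{aligned}z_\tau&=\mathrm e^{\tau_0-\tau}z_{\tau_0}+\int_{\tau_0}^\tau \mathrm e^{u-\tau}\big[z_u+\mathcal L_{z_u,\Pi_u}(g_0)\big]du+\eta_\tau,\\ \partial_\tau\Pi_\tau&=\mathcal R_{z_\tau,\Pi_\tau}(g_0)+\mathcal R_{z_\tau,\Pi_\tau}(g_0)^{\mathsf T}+Q+\Gamma_\tau,\end{aligned}\tag{C.1}$$

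*where $\eta$ and $\Gamma$ are continuous and $\|\eta_\tau\|,\|\Gamma_\tau\|_F\le\varepsilon(1+\mathrm e^{-\tau})$. Define*

$$\tilde z_\tau=z_\tau-z_*-m\mathrm e^{-\tau}v,\qquad\varrho_\tau=\|\Pi_\tau-\Pi_*\|_F^{1/2}.$$

*If $\|\tilde z_{\tau_0}\|\le3\mathrm e^{-\tau_0}$ and $\varrho_{\tau_0}\le C_1\mathrm e^{-\tau_0}$, then throughout the interval*

$$\max\{\|\tilde z_\tau\|,\varrho_\tau\}\le2C_1\mathrm e^{-\tau}+\sqrt\varepsilon \tag{C.2}$$

*and*

$$\|z_\tau+\sqrt{\Pi_\tau}\xi_i-p_i-m\mathrm e^{-\tau}v\|\le\tfrac m2\mathrm e^{-\tau}+\tfrac a8. \tag{C.3}$$

*In particular, all sigma-points lie in the interior of $\Omega$.*

*Proof.* Write $h_i=h\big((z+\sqrt\Pi\xi_i)^\perp\big)$ and

$$\delta_0=\sum_iw_i(h_i-b_i),\qquad\delta_1=\sum_iw_i(h_i-b_i)\xi_i .$$

Then $|\delta_0|,\|\delta_1\|\le\omega$, and

$$\mathcal L(g_0)=-z+z_*-\delta_0v,\qquad\mathcal R(g_0)=-\Pi-v(cv+\delta_1)^{\mathsf T}\sqrt\Pi .$$

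The first equation of (C.1) gives

$$\|\tilde z_\tau\|\le C_1\mathrm e^{-\tau}+\varepsilon+\int_{\tau_0}^\tau \mathrm e^{u-\tau}|\delta_0(u)|\,du. \tag{C.4}$$

Let $\Delta=\Pi-\Pi_*$ and $G=\sqrt\Pi-\sqrt{\Pi_*}$. Positive-semidefinite matrices satisfy $\|\sqrt A-\sqrt{A'}\|\le\|A-A'\|^{1/2}$ [2, Theorem X.1.1]. Thus $\|G\|\le\varrho$ and $\|\sqrt\Pi\|\le1+\varrho$. By the choice of $Q$,

$$\partial_\tau\Delta=-2\Delta-c(vv^{\mathsf T}G+Gvv^{\mathsf T})-v\delta_1^{\mathsf T}\sqrt\Pi-\sqrt\Pi\,\delta_1v^{\mathsf T}+\Gamma .$$

Since $\Delta=\sqrt\Pi\,G+G\sqrt{\Pi_*}$ and $\sqrt{\Pi_*}v=\sigma v$,

$$\operatorname{tr}\big[\Delta(vv^{\mathsf T}G+Gvv^{\mathsf T})\big]=2\langle Gv,\sqrt\Pi\,Gv\rangle+2\sigma\|Gv\|^2\ge0 .$$

Consequently, wherever $\varrho>0$,

$$\partial_\tau\varrho^2\le-2\varrho^2+2\|\delta_1\|(1+\varrho)+\varepsilon(1+\mathrm e^{-\tau}).$$

Consider a barrier $\bar\varrho=C'\mathrm e^{-\tau}+\kappa'$ with $C'\ge1$ and $0<\kappa'\le1$. It satisfies

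$$\partial_\tau\bar\varrho^2=-2\bar\varrho^2+2\kappa'\bar\varrho,\qquad1+\bar\varrho\le2\bar\varrho/\kappa',\qquad1+\mathrm e^{-\tau}\le\bar\varrho/\kappa' .$$

Hence $\varrho$ cannot cross $\bar\varrho$ from below as long as

$$4\|\delta_1\|+\varepsilon<2\kappa'^2 . \tag{C.5}$$

Condition (C.5) always holds for $\kappa'=\kappa$. Together with (C.4), this shows that $\|\tilde z_\tau\|$ and $\varrho_\tau$ are at most $C_1\mathrm e^{-\tau}+\kappa$. This proves (C.2) for $\tau\le\tau_1:=\log(C_1/\kappa)$.

For $\tau\ge\tau_1$, both quantities are at most $2\kappa$. The identity

$$z+\sqrt\Pi\xi_i=p_i+m\mathrm e^{-\tau}v+\tilde z+G\xi_i \tag{C.6}$$

then shows that $h_i=b_i$, so $\delta_0$ and $\delta_1$ vanish. From time $\tau_1$ we may therefore use the barrier with $C'=2C_1$ and $\kappa'=\sqrt\varepsilon$. Also, the integral in (C.4) is at most $\omega \mathrm e^{\tau_1-\tau}\le C_1\mathrm e^{-\tau}$. This completes the proof of (C.2), and (C.3) follows from (C.6).

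Finally, (C.3) implies that every sigma-point $y$ has $y^\parallel\ge5a/8+m\mathrm e^{-\tau}/2$ and $\|y^\perp\|\le\Xi-1+y^\parallel$. ∎

### C.3. Entering and Remaining in a Stiff Trap

The process $Z_t=(X_t,\widehat X_t,P_t)$, killed at $\zeta$, is Markov. Define

$$\mathcal K_j=\{(x,\hat x,P):\ \|x\|,\|\hat x\|\le j,\ \ j^{-1}I\le P\le jI\},$$

$$f_{A,L}(x)=\sqrt L\,g\big(\sqrt L(x-Av)\big),\qquad T_L=\lceil\exp(L^{7/4})\rceil .$$

**Lemma C.3.** *Let $F$ be smooth and Lipschitz, let $j\ge1$, and let $A>j$. There are $\rho>A$ and $C$ such that the following holds for all sufficiently large $L$. Suppose that $f(0)=0$, $M(f)\le-\ell$, and $f=F+f_{A,L}$ on $\{\|x\|\le\rho\}$. Then, for every $s\in[1/j,j]$ and every initial point in $\mathcal K_j$,*

$$\mathbb P\big(Z_t\notin\mathcal K_j\text{ for all }1\le t\le T_L\big)\ge\exp(-CL^{3/2}).$$

*Proof.* Set $C_1=d(j+2)$, $m=4\Xi C_1$, and $\rho=A+3m$. Constants below may depend on $F$, $j$, and $A$, but not on $L$, $f$, $s$, or the initial point.

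*Step 1: a fast jump past the trap.* Let $t_0=L^{-3/2}$. Let $\phi_t$ move at constant speed along the segment from $\widehat X_0$ to $(A+m)v$ during $[0,t_0]$. Consider the event

$$\sup_{t\le t_0}\|\widehat X_0+\sqrt sP_0B_t-\phi_t\|\le1,\qquad\sup_{t\le t_0}\|X_t\|\le L^{4/5}. \tag{C.7}$$

By the Cameron–Martin formula and Jensen's inequality, shifting a symmetric set of paths by a path $k$ reduces its Wiener measure by at most the factor $\exp(-\frac12\int\|\dot k\|^2)$. The first condition in (C.7) therefore has probability at least $\exp(-C/t_0)$. The second is independent of the first, and its probability tends to one by (A.2).

Work on the event (C.7), on which $\|B_t\|\le C$. While $\|\widehat X_t-\phi_t\|\le2$ and $\|P_t-P_0\|\le1$, the sigma-points have norm less than $\rho$. Both $\partial_tP_t$ and the drift of $\widehat X_t$ are then $O(L)$. Integration by parts gives

$$\int_0^t(P_u-P_0)\,dB_u=(P_t-P_0)B_t-\int_0^t(\partial_uP_u)B_u\,du=O(Lt_0).$$

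It follows that $P_t=P_0+O(L^{-1/2})$ and $\widehat X_t=\widehat X_0+\sqrt sP_0B_t+O(L^{-1/2})$. For large $L$ the two restrictions thus hold up to time $t_0$, and

$$\|\widehat X_{t_0}-(A+m)v\|\le2,\qquad\|P_{t_0}\|\le j+1,\qquad\|X_{t_0}\|\le L^{4/5}. \tag{C.8}$$

*Step 2: rescaling.* Restart the process from a point satisfying (C.8), and set

$$\tau_0=-\tfrac12\log L,\qquad\tau=\tau_0+L(t-t_0),\qquad z_\tau=\sqrt L(\widehat X_t-Av),\qquad\Pi_\tau=LP_t .$$

The initial conditions of Lemma C.2 hold. As long as the rescaled sigma-points lie in $\Omega$ and the original ones have norm at most $\rho$, the equations (C.1) hold with

$$\Gamma=\mathcal R_{\widehat X,P}(F)+\mathcal R_{\widehat X,P}(F)^{\mathsf T}-sP^2$$

and $\eta=\eta'+\eta''$, where

$$\eta'_\tau=L^{-1/2}\int_{\tau_0}^\tau \mathrm e^{u-\tau}\big[\mathcal L_{\widehat X,P}(F)+sPE\big]du,\qquad\eta''_\tau=\sqrt s\int_{\tau_0}^\tau \mathrm e^{u-\tau}P\,d\tilde B_u .$$

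Here $\tilde B$ is a standard Brownian motion in the rescaled time.

Let $\bar\tau$ be the first time at which one of the following occurs:

- a sigma-point reaches the boundary of one of the two regions above;
- $\|\eta'\|$, $\|\eta''\|$, or $\|\Gamma\|_F$ reaches $\frac\varepsilon2(1+\mathrm e^{-\tau})$;
- $\|X\|$ reaches $L^{9/10}$.

For large $L$, (C.8) gives $\bar\tau>\tau_0$. Up to $\bar\tau$, Lemma C.2 applies. Since $\mathrm e^{-\tau}\le\sqrt L$, it excludes explosion and the first alternative. It also gives

$$\|\widehat X\|\le C,\qquad\|P\|\le CL^{-1}(1+\mathrm e^{-2\tau}).$$

In particular $P$ is bounded. As $F$ is Lipschitz, $\|\mathcal R(F)\|\le C\|P\|$, so

$$\|\Gamma_\tau\|_F\le CL^{-1/2}(1+\mathrm e^{-\tau}),$$

$$\|\eta'_\tau\|\le C\int_{\tau_0}^\tau \mathrm e^{u-\tau}\big[L^{-1/2}+L^{-3/5}\mathrm e^{-2u}\big]du\le CL^{-1/10}(1+\mathrm e^{-\tau}).$$

For large $L$, only $\eta''$ or $X$ can therefore cause the stopping.

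*Step 3: the noise.* By (A.2), the probability that $\|X\|$ reaches $L^{9/10}$ by time $T_L$ is at most

$$\big(\mathrm e^{\theta_0L^{8/5}}+CT_L\big)\mathrm e^{-\theta_0L^{9/5}},$$

which tends to zero. With all integrands set to zero after $\bar\tau$, define

$$I_*=\sup_{\tau_0\le\tau\le0}\Big\|\sqrt s\int_{\tau_0}^\tau \mathrm e^uP\,d\tilde B_u\Big\|,\qquad I_k=\sup_{k\le\tau\le k+1}\Big\|\sqrt s\int_k^\tau \mathrm e^{u-k}P\,d\tilde B_u\Big\|$$

for integers $k\ge0$. The corresponding quadratic variations are at most $C/L$ and $C/L^2$. By (A.1), $I_*$ and all $I_k$ with $k\le LT_L$ are at most $\varepsilon/5$, except with probability

$$C\mathrm e^{-L/C}+CLT_L\mathrm e^{-L^2/C},$$

which also tends to zero. When these bounds hold,

$$\|\eta''_\tau\|\le \mathrm e^{-\tau}I_*+\sum_{0\le k\le\tau}\mathrm e^{k-\tau}I_k<\tfrac\varepsilon2(1+\mathrm e^{-\tau}).$$

With conditional probability at least $1/2$, the bound (C.2) thus holds until $t=T_L$. It implies $z_\tau^\parallel>0$, and hence $\|\widehat X_t\|>A>j$. Multiplying by the probability of (C.7) proves the lemma. ∎

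### C.4. Superposition of Traps

Put $F_0(x)=-\ell x$ and $\rho_0=1$. Given $F_{j-1}$ and $\rho_{j-1}$, choose $A_j>\max\{j,\rho_{j-1}/\vartheta\}$. Apply Lemma C.3 with $F=F_{j-1}$ and $A=A_j$, and call the resulting radius $\rho_j$. Since $7/4>3/2$, we can take $L_j\ge1$ so large that the lower bound in that lemma is at least $j/T_{L_j}$. Set $F_j=F_{j-1}+f_{A_j,L_j}$.

By Lemma C.1, the added term vanishes on $\{\|x\|\le\rho_{j-1}\}$. Hence $f=\lim_jF_j$ is smooth, satisfies $f(0)=0$ and $M(f)\le-\ell$, and equals $F_j$ on $\{\|x\|\le\rho_j\}$.

Fix $s$ and the initial data. Let $j\ge\max\{s,1/s\}$ and write $T_j=T_{L_j}$. For each $t\ge0$, the events

$$\{Z_{t+k}\in\mathcal K_j\ \text{ and }\ Z_{t+k+1},\dots,Z_{t+k+T_j}\notin\mathcal K_j\},\qquad k=0,\dots,T_j-1,$$

are disjoint. By the Markov property and Lemma C.3,

$$\frac j{T_j}\sum_{k=0}^{T_j-1}\mathbb P(Z_{t+k}\in\mathcal K_j)\le1 .$$

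Averaging over $t$ gives

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(Z_t\in\mathcal K_j)\,dt\le\frac1j .$$

The sets $\mathcal K_j$ increase with $j$, so the left-hand side is in fact zero for every $j$.

Now fix $r'>0$, and start from any point with $U\le r'$ and $\|X\|^2\le r'$. The coefficients are bounded on bounded sets. There is therefore $\delta>0$, independent of this point, such that $Z$ stays in a fixed bounded set during $[0,\delta]$ with probability at least $1/2$. On that event, (2.3) gives a uniform positive lower bound on $\lambda_{\min}(P_\delta)$. Consequently, for some $j$ and all $t$,

$$\mathbb P(U_t\le r',\ \|X_t\|^2\le r')\le2\,\mathbb P(Z_{t+\delta}\in\mathcal K_j).$$

By (A.3), $\mathbb P(\|X_t\|^2>r')\le C/r'$. The upper limit of the average in (3.3) is thus at most $C/r'$ for every $r'\ge r$, which proves (3.3).

If the only negative weight is at the origin, then $\operatorname{tr}P_t$ is bounded by (B.4). This gives the last assertion of the theorem. ∎

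## Appendix D. Proofs of Theorems 4.1 and 4.2

### D.1. The Upper Bound

Put $g(x)=f(x)+\ell x$, so that $-L\le N(g)\le M(g)\le0$. Fix $\hat x$ and $P$, and define

$$\bar g=\sum_{i\ne0}\frac{w_i}{1+\gamma}\,g(\hat x+\sqrt P\xi_i),\qquad D=-\frac{\operatorname{tr}\mathcal R(g)}{1+\gamma},\qquad y=g(\hat x)-\bar g .$$

The weights $w_i/(1+\gamma)$, $i\ne0$, define a probability distribution with mean zero. The computation in (B.1) therefore gives

$$\langle x-\hat x,g(x)-\bar g\rangle\le D\qquad\text{for all }x. \tag{D.1}$$

Take $x=\hat x+y/(2L)$. Since $N(g)\ge-L$, the left-hand side is at least $\|y\|^2/(2L)-\|y\|^2/(4L)$. Thus $\|y\|^2\le4LD$.

Because $\mathcal L(g)=\bar g-\gamma y$, we obtain from (D.1) that

$$\begin{aligned}2\langle E,f(X)-\mathcal L(f)\rangle&\le-2\ell\|E\|^2+2D+2\gamma\|E\|\|y\|\\&\le-\ell\|E\|^2+2D+4\gamma^2LD/\ell\\&\le-\ell\|E\|^2+2K(1+\gamma)D.\end{aligned}\tag{D.2}$$

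On the other hand,

$$\partial_t\operatorname{tr}P=-2\ell\operatorname{tr}P-2(1+\gamma)D+\operatorname{tr}Q_{\rm tu}-s\operatorname{tr}(P^2).$$

By (B.2) and $K\ge1$, the drift of $\|E\|^2+K\operatorname{tr}P$ is at most

$$-\ell\big(\|E\|^2+K\operatorname{tr}P\big)+\operatorname{tr}Q+K\operatorname{tr}Q_{\rm tu}.$$

Localization as in Appendix B proves non-explosion and (4.1).

For the unscented rule with $d=1$, the sigma-points are $\hat x-r$, $\hat x$, and $\hat x+r$ for some $r>0$. Denote the values of $g$ there by $g_-\ge g_0\ge g_+$. Then $D=r(g_--g_+)/2$. If $\gamma\le1$,

$$\mathcal L(g)-g_-=\tfrac{\gamma-1}2(g_--g_0)-\tfrac{1+\gamma}2(g_0-g_+)\le0,$$

and similarly $\mathcal L(g)\ge g_+$. The product $(x-\hat x)(g(x)-\mathcal L(g))$ is therefore non-positive when $|x-\hat x|\ge r$, and at most $2D$ otherwise. The final bound in (D.2) now holds with $K=2$, and the rest of the argument is unchanged. ∎

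### D.2. The Lower Bound

Use the notation $z^\parallel$, $z^\perp$ for the vector $v$ of Theorem 4.2, and put

$$\alpha=\sqrt{\frac{q_1}{2(1+\gamma)}},\qquad b_*=2\sqrt{\frac{(d-1)q_2}{2(1+\gamma)}} .$$

Then $\gamma b_*>\alpha$ and $c_Q=(\gamma b_*-\alpha)^2$. Choose $b\in(0,b_*)$ and $k,\epsilon>0$ so that

$$\beta:=\gamma b-\alpha-2\epsilon>0,\qquad\frac{\beta^2}{1+k}>c .$$

Let $\Pi_*=\frac{q_1}2vv^{\mathsf T}+\frac{q_2}{2k}(I-vv^{\mathsf T})$. Each non-central point $\sqrt{\Pi_*}\xi_i$ has parallel component $\pm\alpha$ and a perpendicular component of length $r=b_*/(2\sqrt k)$.

*The drift.* Since $b<2\sqrt k\,r$, there is a smooth function $h$ of $z^\perp$ with $\|\nabla h\|\le2\sqrt k$ that equals $b$ near zero and vanishes on a neighbourhood of $\{\|z^\perp\|\ge r\}$. Let $\psi$ be smooth, with $0\le\psi'\le1$ and $\psi(u)=\max\{u,0\}$ for $|u|\ge\epsilon$. Define

$$g(z)=-kz^\perp-\psi\big(z^\parallel+\alpha+2\epsilon+h(z^\perp)\big)v .$$

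The quadratic form of its Jacobian is

$$\langle x,J_gx\rangle=-k\|x^\perp\|^2-\psi'\,x^\parallel\big(x^\parallel+\langle\nabla h,x^\perp\rangle\big).$$

This is affine in $\psi'$. At $\psi'=0$ it equals $-k\|x^\perp\|^2$, and at $\psi'=1$ it lies between the two values $-(|x^\parallel|\pm\sqrt k\|x^\perp\|)^2$. Hence $-(1+k)\le N(g)\le M(g)\le0$.

Set

$$\Lambda=\frac L{1+k},\qquad x_*=\frac{\beta\sqrt\Lambda}{\ell}\,v,\qquad f(x)=-\ell x+\sqrt\Lambda\,g\big(\sqrt\Lambda(x-x_*)\big).$$

This drift is smooth, Lipschitz, and in $\mathcal F(\ell,L)$. It satisfies $f(0)=0$ for large $L$.

*The trap.* Let

$$A=-\ell I-\Lambda\big[vv^{\mathsf T}+k(I-vv^{\mathsf T})\big],$$

and let $P_*$ be the positive-definite solution of $2AP+Q-sP^2=0$ that commutes with $A$. Then $\Lambda P_*\to\Pi_*$ as $L\to\infty$.

Consequently there is $\delta>0$ such that the following holds for large $L$ and $\|x-x_*\|\le\delta/\sqrt\Lambda$. At all sigma-points of $(x,P_*)$, the argument of $\psi$ exceeds $\epsilon$. Moreover, $h=b$ at the central point and $h=0$ at the others. Since the central weight is $-\gamma$,

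$$\mathcal L_{x,P_*}(f)=A(x-x_*)-\ell x_*+\sqrt\Lambda\,\beta v=A(x-x_*),\qquad\mathcal R_{x,P_*}(f)=AP_* .$$

Take $\mu_0=\widehat X_0=x_*$ and $\Sigma_0=P_0=P_*$. By uniqueness of solutions, until $\widehat X$ leaves the above ball we have $P_t=P_*$ and

$$\widehat X_t-x_*=s\int_0^t\mathrm e^{A(t-u)}P_*E_u\,du+\sqrt s\int_0^t\mathrm e^{A(t-u)}P_*\,dB_u. \tag{D.3}$$

*The exit time.* We have $\mathbb E\,\mathrm e^{\theta_0\|X_0\|^2}\le \mathrm e^{C\Lambda}$. By (A.2), $\|X_t\|\le\Lambda$ for all $t\le \mathrm e^L$ with probability tending to one. On this event the first term of (D.3) is $O(1/\Lambda)$ up to the exit time.

For the second term, split time into intervals of length $1/\Lambda$, as in Step 3 of Lemma C.3. The martingale associated with each interval has quadratic variation $O(\Lambda^{-3})$, and the contributions of past intervals decay geometrically. By (A.1), the probability that this term reaches $\delta/(2\sqrt\Lambda)$ before time $\mathrm e^L$ is at most $C\Lambda \mathrm e^L\mathrm e^{-\Lambda^2/C}$, which tends to zero.

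With probability tending to one, $\widehat X_t$ thus stays within $\delta/\sqrt\Lambda$ of $x_*$ until time $\mathrm e^L$. The triangle inequality in $L^2$ and (A.3) give, uniformly for $t\le \mathrm e^L$,

$$\big(\mathbb E\|E_t\|^2\big)^{1/2}\ge\big(1-\mathrm e^{-\ell t}-o(1)\big)\|x_*\|,\qquad\|x_*\|^2=\frac{\beta^2}{1+k}\,\frac L{\ell^2}.$$

It remains to choose $t_0$ with $(1-\mathrm e^{-\ell t_0})^2\beta^2/(1+k)>c$. ∎
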